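\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Iu}{I^{\mathrm{up}}}
\newcommand{\Id}{I^{\mathrm{down}}}

\begin{document}

\title{The Gaussian Two-Way Relay Channel at High SNR: Asymptotic Capacity with Strong Uplinks and a Dichotomy for Distinct SNR Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two results on when the cut-set bound is asymptotically the capacity region of the full-duplex Gaussian two-way relay channel with direct links and adaptive users. The first is that the whole cut-set region is achievable within $O(K^{-1/27})$ per user if the four relay links have SNR at least $K$ and the relay hears each user at least $K$ times better than the other user does. At these SNRs, the same holds if the two links between the relay and one user are $K$ times stronger than the rest. In the coding scheme, the relay dictates correlated inputs to the users. Codes in which the users do not adapt can lose $0.08$ bit per user in the first regime. The second result concerns channels whose six SNRs grow with distinct exponents. The gap to the cut-set bound vanishes for exactly $714$ of the $720$ orderings. For the other six no code approaches the bound, although each direction alone can.
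\end{abstract}

\section{Introduction}
In the relay channel, a third node helps a source reach its destination. In \cite{CE}, Cover and El Gamal establish the cut-set bound and the decode-forward (DF) and compress-forward schemes. For the Gaussian channel, El Gamal, Gohari and Nair \cite{EGN} show that the bound is never tight at nonzero gains. It is nevertheless approached as the relay moves toward the source or the destination \cite{KGG}.

The corresponding question for the two-way relay channel (TWRC) is harder, because one relay signal must serve both directions. The DF scheme of Rankov and Wittneben \cite{RW} obtains a beamforming gain but divides the relay power between the messages. That of Xie \cite{Xie} uses the full power for both messages but has no beamforming gain. In \cite{ZV}, Zhong and Vu point out this tradeoff and combine both schemes with the layered version \cite{LNNC} of noisy network coding (NNC) \cite{NNC}; see also \cite{AZV}. Without direct links, lattice codes approach the cut-set bound at high SNR \cite{WNPS,NCL}. With direct links, Avestimehr, Sezgin and Tse \cite{AST} obtain a constant gap, as does NNC, and Song and Devroye \cite{SD} give a lattice scheme without beamforming gain. As applied to the TWRC, all these schemes are \emph{restricted}: the users ignore their observations while encoding.

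In this paper, we first show that the gap to the entire cut-set region vanishes at high SNR when each uplink is much stronger than the direct link from the same user, or when the relay is very close to one user (Theorem~\ref{t:main}). The main difficulty arises when the direct links are comparable to the downlinks. The bound can then call for negatively correlated user inputs, which offset part of the cost of power splitting and which no restricted code can produce. We then settle all channels whose SNRs grow with distinct exponents (Theorem~\ref{t:dich}). This takes a second adaptive scheme and a converse for arbitrary adaptive codes. Both theorems are asymptotic, and we do not determine the exact capacity at fixed gains.

Several ingredients have precedents. Encoders are correlated by feedback in \cite{Oz} and by a helper node in \cite{NEL}. We embed symbols in a signal as in \cite{CW}, and we use a receiver's own signal as a mask as in \cite{TY}. The converse uses an inequality of the type introduced by Wu and \"Ozg\"ur \cite{WO}, proved by transportation as in \cite{PW,BWO}.

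\section{Channel Model}
\subsection{Gaussian two-way relay channel}
After rescaling and changes of sign, the real Gaussian TWRC is
\begin{align}
Y_2&=\sqrt{s_1}X_1+\sqrt{d_1}X_r+Z_2,\nonumber\\
Y_1&=\sqrt{s_2}X_2+\sqrt{d_2}X_r+Z_1,\nonumber\\
Y_r&=g_1X_1+g_2X_2+Z_r,\qquad u_k=g_k^2,
\end{align}
with independent $\mathcal N(0,1)$ noises. Thus $u_k,d_k,s_k$ are the SNRs of the uplink, downlink and direct link that carry the message $M_k$ of user $k$. The other user is denoted by $\bar k$. The messages are independent and uniform. The input $X_{k,i}$ is a function of $(M_k,Y_k^{i-1})$, and $X_{r,i}$ is a function of $Y_r^{i-1}$. Each node has expected average power at most $1$, and achievability refers to the average error probability \cite{EK}.

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\langle x\rangle=x-\lfloor x\rfloor$. Inside entropies and mutual informations, a variable without a time index denotes the whole sequence unless stated otherwise.

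\subsection{Cut-set bound}
Let $(X_1,X_2,X_r)$ be jointly Gaussian with unit variances and correlation matrix $\Sigma$. Put $\rho=\E X_1X_2$, $r_k=\E X_kX_r$ and
\begin{align}
V_k&=\Var(\sqrt{s_k}X_k+\sqrt{d_k}X_r\mid X_{\bar k})\nonumber\\
&=s_k+d_k+2\sqrt{s_kd_k}\,r_k-(\sqrt{d_k}\,r_{\bar k}+\sqrt{s_k}\,\rho)^2.\label{e:V}
\end{align}
The cut-set bound \cite{EK} says that every achievable pair satisfies, for some $\Sigma$ and both $k$,
\begin{align}
R_k&\le C\big((u_k+s_k)\Var(X_k|X_{\bar k},X_r)\big),\nonumber\\
R_k&\le C(V_k).\label{e:cut}
\end{align}
The third term of \eqref{e:V} is the beamforming gain, and the last is the cost of power splitting. We write $\gap$ for the least $\delta$ such that $((R_1-\delta)^+,(R_2-\delta)^+)$ is achievable for every pair in the cut-set region.

\section{Channels with Strong Relay Links}
In this section, the relay draws Gaussian triples with the covariance required by the cut-set bound, and tells each user its own component one block ahead. The instruction occupies a group of low-order digits of the relay signal. The other user leaves these digits empty, so the addressed user can read them. The addressed user fills them, so its direct signal hides the instruction from the other user. An outer NNC code selects the triples as a function of what the relay has heard. The instructions therefore carry message information and cost almost no rate.

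\begin{thm}\label{t:main}
There are absolute constants $c,K_0$ with the following property. Let $K\ge K_0$ and $u_1,u_2,d_1,d_2\ge K$. Suppose that, possibly after exchanging the users, one of these conditions holds:
\begin{itemize}
\item[(a)] $u_1\ge Ks_1$ and $u_2\ge Ks_2$;
\item[(b)] $d_2\ge K\max\{u_2,s_2,d_1\}$, and either $u_1\ge K\max\{s_1,d_1\}$ or $s_1\ge Ku_1$.
\end{itemize}
Then for every $\Sigma$ the pair
\begin{equation}
R_k=\big(\min\{C(u_k+s_k),C(V_k)\}-cK^{-1/27}\big)^+
\end{equation}
is achievable. In particular, $\gap\le cK^{-1/27}$.
\end{thm}

Throughout this section,
\[
\eta=1/\lfloor K^{1/26}\rfloor,\qquad \eps=\eta\log(1/\eta),
\]
and $O(\cdot)$ hides only absolute constants. We have $K\ge\eta^{-26}$, and it suffices to prove the theorem with a loss of $O(\eps)$.

\subsection{Three lemmas}
A \emph{frame strategy} of length $N$ gives independent random vectors $A_1,A_2,\Theta$, called seeds, to the users and the relay. Each node sends causal functions of its seed and its observations, with expected average power below $1$. At the end, the relay computes a countably valued function $W$ of $(\Theta,Y_r^N)$. Put
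\begin{align*}
\Iu_k&=\tfrac1N I(A_k;Y_{\bar k},W|A_{\bar k},\Theta),\\
\Id_k&=\tfrac1N I(A_k,\Theta;Y_{\bar k}|A_{\bar k}),\\
H_W&=\tfrac1N H(W|A_1,A_2,\Theta).
\end{align*}

\begin{lem}\label{l:nnc}
Any pair with $0\le R_k<\min\{\Iu_k,\Id_k-H_W\}$ for $k=1,2$ is achievable.
\end{lem}
\begin{proof}
Successive frames form a memoryless TWRC with inputs $A_1,A_2,\Theta$ and outputs $Y_1^N,Y_2^N,W$. For finite alphabets the claim follows from \cite[Theorem 2]{NNC}, with $W$ as the compressed output of the relay and no compression at the users.

In general, replace all inputs and outputs by finite partitions, and let each node draw its seed at random within the chosen cell. As the partitions are refined, the mutual informations converge because the seeds are independent. For a fixed partition of $W$, the conditional entropy converges to at most $NH_W$. The transmitted seeds are i.i.d.\ over frames in the random code, so the empirical powers converge in $L^1$ to values below $1$. Hence some realization of the codebooks and the local randomness has small error probability and meets all power constraints.
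\end{proof}

The next lemma is a standard smoothing estimate; compare \cite{MR}.

\begin{lem}\label{l:per}
Let $\Delta>0$, $\sigma^2\ge\Delta^2/(2\eta)$ and $Z\sim\mathcal N(0,1)$. If $p\ge0$ has period $\Delta$ and mean $m$ over a period, then for all $\mu$ and $j=0,1,2$,
\[
\E[Z^jp(\mu+\sigma Z)]=m\,(\E Z^j+O(\eta)).
\]
\end{lem}
\begin{proof}
The Fourier coefficients of $p$ have modulus at most $m$, and $|\E Z^je^{itZ}|\le(1+t^2)e^{-t^2/2}$. The sum of this bound over $t=2\pi l\sigma/\Delta$, $l\in\mathbb Z\setminus\{0\}$, is $O(\eta)$.
\end{proof}

\begin{lem}\label{l:lat}
For all large $n$ there is a lattice in $\mathbb R^n$ with cell volume $(2\pi e(1+\eta))^{n/2}$ and covering radius at most $\sqrt{2n}$, whose nearest-point map $Q$ satisfies $H(Q(Z))\le n\eta$ for $Z\sim\mathcal N(0,I_n)$.
\end{lem}
\begin{proof}
There are lattices that are good for both covering and Gaussian channel coding \cite{ELZ}. At this volume they have the stated covering radius for large $n$, and $p=\Pr\{Q(Z)\ne0\}\to0$. Add a uniform point of the Voronoi cell to $Q(Z)$. Given $Q(Z)\neq0$, the sum has expected squared norm at most $15n/p$. The Gaussian entropy bound gives $H(Q(Z))\le\log2+\frac{np}2\log(15/p)=o(n)$.
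\end{proof}

\subsection{Steering the users}
Put $a_k=\sqrt{s_k/d_k}$ and $L=\eta^{-2}$. If $a_1,a_2\ge\eta^7$, both users are \emph{steered} and $\Delta=\eta^8$. Otherwise user $k$ is steered exactly when $a_k\ge\eta$, and $\Delta=\eta^2$. As the only exception, nobody is steered in case (b) with $s_1\ge Ku_1$. These rules give
\begin{equation}\label{e:rule}
\begin{aligned}
a_k&\ge\Delta/\eta&&\text{if $k$ is steered},\\
a_k&\le\eta^5\Delta&&\text{if only $\bar k$ is steered}.
\end{aligned}
\end{equation}
Let $\bar a_k=a_k$ if $k$ is steered, and $\bar a_k=0$ otherwise.

A frame has $1/\eta$ blocks of even length $n$, so $N=n/\eta$. In every block but the last, the odd slots are \emph{control slots for user 1} if that user is steered. The even slots are control slots for user 2 if that user is steered. Let $\beta=1-c_0\eps$, with $c_0$ chosen below.

\subsubsection{Seed generation}
The relay draws i.i.d.\ triples $G_t=(G_{1,t},G_{2,t},G_{r,t})\sim\mathcal N(0,\beta\Sigma+\eta I)$.
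\begin{itemize}
\item For a steered user $k$, it quantizes $G_{k,t}$ into $L$ equiprobable intervals. Let $c_{k,t}$ be the index, and let $U_{k,t}$ be the centroid rounded to a nearest multiple of $\Delta/a_k$.
\item The $i$th control slot for $k$ in a block is assigned a symbol $b\in\{0,\dots,L^2-1\}$. It encodes the indices $c_k$ of slots $2i-1$ and $2i$ of the next block.
\item The relay sets $X^0_{r,t}=G_{r,t}+\xi_t$. Given $G$, the $\xi_t$ are independent $\mathcal N(0,\eta)$ variables, conditioned in each control slot on $\lfloor L^2\langle X^0_{r,t}/\Delta\rangle\rfloor=b$.
\end{itemize}
The seed $\Theta$ consists of $G$, $\xi$ and independent dithers $\theta_t$ uniform on $[0,1)$.

The seed $A_k$ is a sequence of independent variables $F_{k,t}$. If $k$ is not steered, they are $\mathcal N(0,\beta)$. If $k$ is steered, they are $\mathcal N(0,\eta)$, conditioned in the control slots for $\bar k$ on $\langle a_kF_{k,t}/\Delta\rangle<\eta^5$.

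The $j$th quantization interval from the nearer end has width $O(1/j)$ for $j\ge2$, and the two end intervals have conditional variance at most $1$. The distortion is therefore $O(1/L)$. With \eqref{e:rule}, this gives
\begin{equation}\label{e:quant}
\E(G_{k,t}-U_{k,t})^2=O(\eta^2),\qquad U_{k,t}^2=O(\log L).
\end{equation}

\subsubsection{Encoding}
In its control slots, a steered user $k$ computes
\[
\hat b=\big\lfloor L^2\big\langle Y_{k,t}/(\sqrt{d_{\bar k}}\,\Delta)\big\rangle\big\rfloor .
\]
This yields estimates $\hat c_k$ and $\hat U_k$ for the next block. In the first block it uses a fixed index. An unsteered user has $U_k=\hat U_k=0$. The nodes send
\[
X_k=\hat U_k+F_k+e_k,\qquad X_r=X_r^0+e_r,
\]
with small corrections $e_1,e_2,e_r$ specified later. Thus
\begin{equation}\label{e:rx}
Y_{\bar k}=\sqrt{d_k}\,\big(X_r^0+a_k(\hat U_k+F_k)\big)+\tilde Z_k,
\end{equation}
where $\tilde Z_k=\sqrt{d_k}e_r+\sqrt{s_k}e_k+Z_{\bar k}$. Let $\omega_k$ be the mean square of $\tilde Z_k$, averaged over the frame. The corrections will satisfy the following conditions.
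\begin{itemize}
\item[(C1)] Each has average mean square at most $\eta^2$, and $\omega_k\le4\eta^{26}d_k$.
\item[(C2)] The corrections at time $t$ are determined by $A_1,A_2,G,\theta$ and the values of $\xi$ and the noises before time $t$.
\end{itemize}

\subsubsection{Decoding the instructions}
Consider a control slot for $\bar k$. Since $a_k\hat U_k\in\Delta\mathbb Z$, we have $Y_{\bar k}/(\sqrt{d_k}\Delta)=X_r^0/\Delta+\psi$ modulo $1$. Here $\psi$ is the sum of $\tilde Z_k/(\sqrt{d_k}\Delta)$ and either $\langle a_kF_k/\Delta\rangle$ or $a_kF_k/\Delta$, according as $k$ is steered or not. By \eqref{e:rule} and (C1), the sum of $\E|\psi|$ over the control slots is $O(N\eta^5)$.

Given $G$, the variable $\langle X_r^0/\Delta\rangle$ is independent of $\psi$ by (C2), and has density at most $2L^2$ by Lemma~\ref{l:per}. An error requires it to lie within $|\psi|$ of an end of its interval. Hence $\Pr\{\hat b\ne b\}\le4L^2\E|\psi|$. Including the first block, the expected number of wrong indices is $O(N\eta)$.

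Let $\mathcal E$ list the positions of the wrong indices, together with the pairs $(c_{k,t},\hat c_{k,t})$ there. By concavity of entropy,
\begin{equation}\label{e:err}
H(\mathcal E)=O(N\eps).
\end{equation}
The error count, \eqref{e:quant}, Lemma~\ref{l:per} and (C1) also show that every node has power at most $\beta+O(\eps)$. The implied constant does not depend on $c_0$, so we fix $c_0$ to make all powers less than $1$.

\subsubsection{Downlink rates}
Put $v_k=\Var(G_{r,t}+\bar a_kG_{k,t}\mid G_{\bar k,t})$, so that $v_k\ge\eta$.

\begin{lem}\label{l:down}
$\Id_k\ge\frac12\log(d_kv_k/\omega_k)-O(\eps)$.
\end{lem}
\begin{proof}
Take $k=1$, and put
\[
T=X_r^0+\bar a_1(U_1+F_1),\qquad T^*=G_r+\bar a_1G_1,
\]
and $\tau=\eta(1+\bar a_1^2)$. Let $\ell=\log L$ if user 2 is steered, and $\ell=0$ otherwise.

Given $G$, the variables $B_t=\xi_t+\bar a_1F_{1,t}$ are independent. By Lemma~\ref{l:per}, each has mean $O(\eta\sqrt\tau)$ and second moment $(1+O(\eta))\tau$. We claim that its density is at most $m_t(1+O(\eta))$ times the $\mathcal N(0,\tau)$ density, where $m_t=L^2$ in the control slots for user 2 and $m_t=1$ elsewhere.

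If user 1 is not steered, this is immediate from Lemma~\ref{l:per}. Otherwise, up to factors $1+O(\eta)$, the densities of $\xi_t$ and $a_1F_{1,t}$ are Gaussian densities multiplied by $\Delta$-periodic functions $p_r$ and $p_1$ of mean $1$. Let $\xi',F'$ be the independent Gaussian variables before conditioning. Up to the same factors, the ratio of the density of $B_t$ at $x$ to the Gaussian density is
\[
\E[p_r(\xi')p_1(x-\xi')\mid \xi'+a_1F'=x].
\]
The conditional variance of $\xi'$ is $\eta a_1^2/(1+a_1^2)\ge\Delta^2/(2\eta)$, so Lemma~\ref{l:per} applies. In a control slot for user 2, the periodic product has mean at most $\sup p_r=L^2$. In every other slot $p_1\equiv1$, and the mean is $1$. This proves the claim. In particular, the instructions for user 1 cost almost no entropy in $T$.

There are at most $N/2$ control slots for user 2. Taking expected logarithms in the density bound gives
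\begin{equation}\label{e:h1}
h(T|G)\ge\tfrac N2\log(2\pi e\tau)-N\ell-O(N\eta).
\end{equation}
By \eqref{e:quant}, $\E(T_t-T_t^*)^2\le(1+O(\eta))\tau$. Therefore
\begin{align}
I(T;G|G_2)&\ge h(T^*|G_2)-h(T^*-T)\nonumber\\
&\ge\tfrac N2\log(v_1/\tau)-O(N\eta).\label{e:h2}
\end{align}
Adding \eqref{e:h1} and \eqref{e:h2},
\begin{equation}\label{e:h3}
h(T|G_2)\ge\tfrac N2\log(2\pi ev_1)-N\ell-O(N\eta).
\end{equation}

Let $\Omega=(Y_2,\mathcal E,A_2)$, and include $A_1$ in $\Omega$ if user 1 is not steered. The pair $(G_2,T)$ is a function of the seeds that are not in $\Omega$. Independence of the seeds gives
\begin{align*}
N\Id_1+H(\mathcal E)&\ge I(G_2,T;\Omega)\\
&\ge I(G_2;\Omega)+h(T|G_2)-h(T|\Omega).
\end{align*}
If user 2 is steered, its uniform index sequence is a function of $G_2$ and also of $\Omega$. Hence $I(G_2;\Omega)\ge N\ell$, which cancels the loss in \eqref{e:h3}. By \eqref{e:rx}, $\Omega$ determines $T+\tilde Z_1/\sqrt{d_1}$, so $h(T|\Omega)\le\frac N2\log(2\pi e\omega_1/d_1)$. The lemma follows from \eqref{e:err}.
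\end{proof}

Gaussian conditional variance is superadditive in the covariance matrix. If $k$ is steered, this gives $v_k\ge\beta V_k/d_k$. If $k$ is not steered and $a_k<\eta$, put $w=\Var(X_r|X_{\bar k})$ under $\Sigma$. Then $v_k\ge\beta(w+\eta)$, while
\[
V_k/d_k\le(\sqrt w+\eta)^2\le(1+\eta)(w+\eta).
\]
Since $d_kv_k\ge\eta K$, in both cases
\begin{equation}\label{e:down}
\Id_k\ge C(V_k)-\tfrac12\log\omega_k-O(\eps).
\end{equation}

\subsection{Achievable rates in case (a)}
\subsubsection{Encoding and relay decoding}
Take the lattice of Lemma~\ref{l:lat}. In each block, user $k$ sends
\[
X_k=Q\big(g_k(\hat U_k+F_k)\big)/g_k ,
\]
and $e_r=0$. Then $e_k$ has mean square at most $2/u_k$, so $\omega_k\le(1+\sqrt{2/K})^2$. Conditions (C1) and (C2) hold, and \eqref{e:down} gives $\Id_k\ge C(V_k)-O(\eps)$.

The relay computes, block by block,
\[
W=Q(Y_r)=g_1X_1+g_2X_2+Q(Z_r).
\]
Let $\mathcal E'$ consist of $\mathcal E$ and all the points $Q(Z_r)$. It has entropy $O(N\eps)$, and together with the seeds it determines $W$. Thus $H_W=O(\eps)$.

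\subsubsection{Uplink rates}
From $(A_{\bar k},\Theta,W,\mathcal E')$ one computes $\hat U_1,\hat U_2,X_{\bar k}$ and $X_k$. This locates $F_k$ in a set of volume $(2\pi e(1+\eta)/u_k)^{N/2}$. Hence
\[
\Iu_k\ge\tfrac1Nh(F_k)+\tfrac12\log\frac{u_k}{2\pi e}-O(\eps).
\]
If $k$ is not steered, the right side is $C(u_k+s_k)-O(\eps)$.

If $k$ is steered, at most half of the $F_{k,t}$ are conditioned. By Lemma~\ref{l:per}, each of these loses at most $5\log(1/\eta)+O(\eta)$ in entropy. So $\Iu_k\ge\frac12\log(\eta^6u_k)-O(\eps)$. Also $a_k\ge\eta^7$, which gives
\[
1+V_k\le1+4\eta^{-14}s_k\le5\eta^{12}u_k .
\]
Thus $\Iu_k\ge C(V_k)-O(\eps)$. Lemma~\ref{l:nnc} proves case (a).

\subsection{Achievable rates in case (b)}
Here $a_2\le\eta^{13}$, so user 2 is not steered. As in \cite{LNNC}, the relay describes its observation in two layers. It sends the fine layer below the noise floor of user 2.

\subsubsection{Encoding and compression}
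Let $e_1=e_2=0$ and
\[
W_t=\lfloor\eta Y_{r,t}+\theta_t\rfloor,\qquad
D_t=\lfloor\eta^{-2}\langle\eta Y_{r,t}+\theta_t\rangle\rfloor .
\]
Given the dither, $W_t$ determines $Y_{r,t}$ within $1/\eta$, and $(W_t,D_t)$ determines it within $\eta$. Put $e_{r,t}=\kappa D_{t-1}/\sqrt{d_2}$ with $D_0=0$. Here $\kappa=\eta^{-3}$ if $u_2\ge\eta s_2$, and $\kappa=0$ otherwise. Then
\[
\omega_1\le(1+\eta^8)^2,\qquad\omega_2\le4\eta^{-10}.
\]
Conditions (C1) and (C2) hold, since $d_2\ge K^2$.

The seeds and $\mathcal E$ determine $X_1$ and $X_2$. Because of the dither, the integer $W_t-\lfloor\eta(g_1X_{1,t}+g_2X_{2,t})+\theta_t\rfloor$ has mean absolute value at most $\eta$, and hence entropy $O(\eps)$. Thus $H_W=O(\eps)$.

\subsubsection{Rate of user 1}
Suppose $u_1\ge K\max\{s_1,d_1\}$. Then \eqref{e:down} gives $\Id_1\ge C(V_1)-O(\eps)$. The sequence $F_1$ is i.i.d.\ Gaussian with variance at least $\eta$. It can be estimated from $(A_2,\Theta,W,\mathcal E)$ with mean square error at most $4/(\eta^2u_1)$. Since $1+V_1\le5\eta^{26}u_1$,
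\[
\Iu_1\ge\tfrac12\log(\eta^3u_1/4)-O(\eps)\ge C(V_1)-O(\eps).
\]
If instead $s_1\ge Ku_1$, nobody is steered. Both $\Iu_1$ and $\Id_1$ are then at least
\[
\tfrac1NI(A_1;Y_2|A_2,\Theta)\ge\tfrac12\log\frac{\beta s_1}{\omega_1}\ge C(u_1+s_1)-O(\eps).
\]

\subsubsection{Rate of user 2}
By Lemma~\ref{l:down},
\[
\Id_2\ge\tfrac12\log(\eta^{11}d_2/4)-O(\eps)\ge C(u_2+s_2)-O(\eps).
\]
The variables $(A_1,\Theta,Y_1)$ determine $X_1$ and
\begin{equation}\label{e:fine}
\sqrt{s_2}X_{2,t}+\kappa D_{t-1}+Z_{1,t}.
\end{equation}
If $\kappa=0$, this already gives $\Iu_2\ge C(\beta s_2)\ge C(u_2+s_2)-O(\eps)$.

Otherwise, $W_t$ yields an estimate of $\sqrt{s_2}X_{2,t}$ with mean absolute error $O(\eta^{-3/2})$. Subtracting it from \eqref{e:fine} and rounding recovers $D_{t-1}$, except with probability $O(\eta^{3/2})$. By Fano's inequality and $H(D_N)\le2\log(1/\eta)$,
\[
H(D|A_1,\Theta,Y_1,W)=O(N\eps).
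\]
Once $D$ is known, one has $\sqrt{s_2}X_2+Z_1$ exactly and $g_2X_2+Z_r$ within $\eta$. Maximal ratio combining estimates $X_2$ with mean square error at most $(1+\eta)^2/(u_2+s_2)$. Hence again $\Iu_2\ge C(u_2+s_2)-O(\eps)$. Lemma~\ref{l:nnc} completes the proof of Theorem~\ref{t:main}.\hfill$\square$

\begin{cor}
Consider a reciprocal channel with equal powers, so that $u_1=d_2$, $u_2=d_1$ and $s_1=s_2=s$. If $u_1,u_2\ge K\ge K_0$, and the largest of $u_1,u_2,s$ is at least $K^2$ times the smallest, then $\gap=O(K^{-1/27})$.
\end{cor}
\begin{proof}
Let $u_1\ge u_2$. If $u_2\ge Ks$, case (a) applies. If $u_2\le s/K$, both cut-set rates are at most $C(s)+O(K^{-1/2})$, and a silent relay suffices. Otherwise $u_1\ge K\max\{u_2,s\}$, and case (b) applies.
\end{proof}

\begin{rem}
The corollary covers the line geometry of \cite{ZV} as the power grows and the relay approaches either user. We have not optimized the exponent $1/27$, and we claim no gain at moderate SNR.
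\end{rem}

\section{Channels with Distinct SNR Exponents}
In this section, we consider a sequence of channels in which all six SNRs tend to infinity and the ratio of any two tends to $0$ or $\infty$. An example is six distinct positive powers of a growing parameter. We write $x\ll y$ for $x/y\to0$. In each direction alone, DF or direct transmission then approaches the one-way cut-set bound. The next theorem decides when both directions can do so at once.

\begin{thm}\label{t:dich}
For such a sequence, $\gap\to0$ unless, possibly after exchanging the users,
\begin{equation}\label{e:bad}
s_2\ll u_2\ll d_2\ll d_1\ll s_1,\qquad u_2\ll u_1\ll s_1 .
\end{equation}
For these six orderings, $\liminf\gap>0$.
\end{thm}

\subsection{Achievability}
If $u_k\gg s_k$ for both users, Theorem~\ref{t:main}(a) applies. If $u_k\ll s_k$ for both, a silent relay suffices. So assume $u_1\ll s_1$ and $s_2\ll u_2$. By \eqref{e:cut}, it is enough to approach
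\[
R_1=\tfrac12\log s_1,\qquad R_2=\tfrac12\log\min\{u_2,s_2+d_2\}.
\]
NNC with Gaussian inputs and compression noise $\sigma^2$ achieves \cite{NNC}
\[
R_k<\min\Big\{C\Big(s_k+\frac{u_k}{1+\sigma^2}\Big),\,C(s_k+d_k)-C(\sigma^{-2})\Big\}.
\]
If $d_2\ll u_2$, let $\sigma\to\infty$ slowly. If $d_2\gg u_2$ and $d_1\gg s_1$, let $\sigma\to0$ slowly. If $d_2\gg u_2$ and $d_2\gg d_1$, use Theorem~\ref{t:main}(b).

There remains the first chain in \eqref{e:bad}, with $u_1\ll u_2$. Here user 2 decodes user 1 and then helps the relay remove its noise. It describes the \emph{sum} of the two users' signals, so the description is also new information for user 1.

\subsubsection{Codebook generation}
Put $q=\sqrt{(1+u_1)/u_2}\to0$, and define $\delta>0$ by
\[
2\pi e\,(1+\delta)^2/\delta^2=1/(q+2q^2).
\]
Then $\delta^2=(1+o(1))2\pi eq$. For each block $j$, generate independent Gaussian codebooks:
\begin{itemize}
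\item $X_1(m_{1,j})$ of power $1$ and $F(m_{2,j})$ of power $q$;
\item $T(b)$ of power $1-q$, with rate $R_b$ strictly between $-\frac12\log(q+2q^2)$ and $-\frac12\log(q+q^2)$;
\item $X_r(w)$ of power $1$, indexed by integer sequences $w$.
\end{itemize}
Let $W_j=\lfloor(g_1X_1(m_{1,j})+g_2F(m_{2,j}))/\delta\rfloor$ coordinatewise. Let $b_j$ be its index under a random binning of rate $R_b$. Indices outside the range of the messages are fixed. The usual arbitrarily small power backoff is understood.

\subsubsection{Encoding}
In block $j$, user 1 sends $X_1(m_{1,j})$, user 2 sends $F(m_{2,j})+T(b_{j-1})$, and the relay sends $X_r(W_{j-2})$. It suffices to bound the probability of a first error. In the next two steps, entropies refer to single symbols.

\subsubsection{Relay decoding}
The relay decodes $T$, treating the rest as noise. This succeeds because $R_b<\frac12\log\frac{1+q^2}{q+q^2}$. After block $j+1$ it has $b_j$ and the residual $Y'=g_1X_1+g_2F+Z_r$ of block $j$. If $\theta$ is independent and uniform on $[0,1)$, then $\delta(W+\theta)-Y'$ has mean square at most $(1+\delta)^2$. Hence
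\[
H(W|Y')\le\tfrac12\log\big(2\pi e(1+\delta)^2/\delta^2\big)<R_b ,
\]
and Slepian--Wolf decoding recovers $W_j$.

\subsubsection{User decoding}
In block $j$, user 2 knows $W_{j-2}$ and cancels the relay signal. It decodes $m_{1,j}$ if $R_1<C(s_1)$, and then computes $W_j$ and $b_j$.

User 1 decodes backward. Knowing $m_{2,j+1}$ and $m_{2,j+2}$, it cancels $X_2$ from block $j+2$ and looks for $m_{2,j}$. A wrong message gives either the same $W_j$ or an independent relay codeword. Both kinds of error vanish if $R_2<\min\{H(W|X_1),C(d_2)\}$. Finally, $d_2\gg u_2$ and
\[
H(W|X_1)\ge h(g_2F)-\log\delta=\tfrac12\log u_2-o(1).
\]

\subsection{Converse}
Under \eqref{e:bad}, full rate for user 1 makes the observation of the relay look like white noise. It also forbids the relay to forward its own noise. We show that the relay's signal then depends only on a coarsened version of its observation, which is not enough for user 2.

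\begin{lem}\label{l:tr}
Let $X$ be a random vector in $\mathbb R^n$ with finite second moment. Let $Z\sim\mathcal N(0,vI_n)$ satisfy $I(Z;X,J)\le n\delta$, where $v>0$ and $\delta\le1$. If $\tilde Z$ has the law of $Z$ and is independent of $(X,J)$, then
\[
I(X;X+\tilde Z|J)\le I(X;X+Z|J)+5n\sqrt\delta .
\]
\end{lem}
\begin{proof}
Scale to $v=1$. Let $\gamma$ be the standard Gaussian density, and let $p_J$ be the density of $X+\tilde Z$ given $J$. The random function $\phi(z)=\log\big(p_J(X+z)/\gamma(z)\big)$ is convex, being the logarithm of a mixture of exponentials of affine functions. We have
\begin{align*}
I(X;X+\tilde Z|J)&=-\E\phi(\tilde Z),\\
I(X;X+Z|J)&\ge-\E\phi(Z).
\end{align*}
The inequality is the variational bound that uses the posterior law for independent noise as the reverse channel.

Talagrand's inequality \cite{Tal} states that $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$. Applying it given $(X,J)$, we may couple $Z$ and $\tilde Z$ so that $\E\|Z-\tilde Z\|^2\le2n\delta$.

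Next, $\nabla\phi(z)=z-m_J(X+z)$, where $m_J(y)=\E[\tilde Z|X+\tilde Z=y,J]$. Jensen's inequality gives $\E\exp(\|m_J(X+\tilde Z)\|^2/4)\le2^{n/2}$. The Donsker--Varadhan inequality then gives
\[
\E\|m_J(X+Z)\|^2\le4n\delta+2n\log2\le6n .
\]
So $\E\|\nabla\phi(Z)\|^2\le12n$. By convexity, $\phi(Z)-\phi(\tilde Z)\le\nabla\phi(Z)\cdot(Z-\tilde Z)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Assume \eqref{e:bad}, and suppose that $\gap\to0$ along a subsequence. Taking $\Sigma=I$ in \eqref{e:cut}, we obtain codes with
\begin{equation}\label{e:ass}
R_1\ge\tfrac12\log s_1-o(1),\qquad R_2\ge\tfrac12\log u_2-o(1).
\end{equation}
Below, $o(n)$ means $n$ times a quantity that vanishes along the sequence of channels. For each channel, we choose the length $n$ so that the terms from Fano's inequality are $o(n)$.

Split $Z_1=Z_a+Z_b$ into independent $\mathcal N(0,\frac12)$ noises. Then $Y_1=J+J'$, where
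\[
J=\sqrt{d_2}X_r+Z_a,\qquad J'=\sqrt{s_2}X_2+Z_b .
\]
Put $h_0=\frac12\log2\pi e$, $h_a=\frac12\log\pi e$ and $h_*=h_0+\frac12\log u_1$. Since $u_2\ll u_1$, the average power of $Y_r$ is at most $(1+o(1))u_1$. Thus $h(Y_r)\le nh_*+o(n)$.

\subsubsection{The relay forwards almost no noise}
As $d_1\ll s_1$, we have $h(Y_2)\le n(h_0+\frac12\log s_1)+o(n)$. Fano's inequality and \eqref{e:ass} give $h(Y_2|M_1,M_2)\le nh_0+o(n)$.

Let $\Omega_i=(M_1,M_2,Y_2^{i-1},J^{i-1},J'^{\,i-1})$, which determines $X_{1,i}$ and $X_{2,i}$. It follows that
\[
\sum_iI(X_{r,i};Y_{2,i}|\Omega_i)=\sum_i\big(h(Y_{2,i}|\Omega_i)-h_0\big)=o(n).
\]
Given $\Omega_i$, the outputs $Y_{2,i}$ and $J_i$ observe $X_{r,i}$ through independent noises, with SNRs $d_1$ and $2d_2\le d_1$. The output $J'_i$ adds only independent noise. Hence
\[
I(Z_r;\Omega_{n+1})\le\sum_iI(X_{r,i};Y_{2,i},J_i|\Omega_i)=o(n).
\]
The sequence $S=g_1X_1+g_2X_2$ is a function of $\Omega_{n+1}$, so
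\begin{equation}\label{e:c1}
h(Y_r|J,S)\ge nh_0-o(n).
\end{equation}

\subsubsection{The relay learns almost nothing about its noise}
Let $\mathcal T_i=(M_2,Y_r^{i-1},Y_2^{i-1},J^i,J'^{\,i-1})$. Expand $I(M_1;J,Y_r,Y_2,J'|M_2)$ in time order. The terms for $J_i$ and $J_i'$ vanish, so
\[
nR_1\le\sum_i\big(h(Y_{r,i},Y_{2,i}|\mathcal T_i)-2h_0\big)+o(n).
\]
Put $\nu=g_1/\sqrt{s_1}\to0$ and
\[
\zeta=Z_r-\nu Z_2=(Y_r-g_2X_2)-\nu(Y_2-\sqrt{d_1}X_r).
\]
A linear change of variables and \eqref{e:ass} give
\begin{equation}\label{e:c2}
\sum_ih(Y_{r,i},\zeta_i|\mathcal T_i)\ge n(h_*+h_0)-o(n).
\end{equation}
Since $\mathcal T_i$ determines $\zeta^{i-1}$, the chain rule yields
\[
h(J,Y_r,\zeta)\ge n(h_a+h_*+h_0)-o(n).
\]
On the other hand, $h(J,Y_r)\le n(h_a+h_*)+o(n)$ and $h(\zeta)=nh_0+o(n)$. Therefore $I(\zeta;Y_r,J)=o(n)$.

Let $Z'$ be independent white Gaussian noise of variance $|\nu|$, and put $Z=Z'-Z_r$. Then $Z+\zeta=Z'-\nu Z_2$, so
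\begin{equation}\label{e:c3}
I(Z;Y_r,J)\le I(\zeta;Y_r,J)+nC(|\nu|)=o(n).
\end{equation}

\subsubsection{A noisier observation predicts the relay}
Let $\tilde Y=Y_r+\tilde Z$, where $\tilde Z$ has the law of $Z$ and is independent of everything else. Note that $Y_r+Z=S+Z'$. Lemma~\ref{l:tr}, \eqref{e:c3} and \eqref{e:c1} give
\[
h(Y_r|J,\tilde Y)\ge h(Y_r|J,S+Z')-o(n)\ge nh_0-o(n).
\]
Since $h(Y_r|\tilde Y)\le h(\tilde Z)=nh_0+o(n)$, we get $I(Y_r;J|\tilde Y)=o(n)$. As $h(J|Y_r)\le nh_a$, it follows that $h(J|\tilde Y)\le nh_a+o(n)$. The power bound also gives $h(\tilde Y)\le nh_*+o(n)$.

By \eqref{e:c2},
\[
\sum_ih(\tilde Y_i|\tilde Y^{i-1},J^i)\ge\sum_ih(Y_{r,i}|\mathcal T_i)\ge nh_*-o(n).
\]
Subtracting this from $h(J,\tilde Y)\le n(h_a+h_*)+o(n)$, we obtain
\begin{equation}\label{e:c4}
\sum_i\big(h(J_i|J^{i-1},\tilde Y^{i-1})-h_a\big)\le o(n).
\end{equation}

\subsubsection{Rate of user 2}
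Fano's inequality gives $nR_2\le I(M_2;J,J',\tilde Y|M_1)+o(n)$. Expand this in time order, taking $J_i$ first at each time. By \eqref{e:c4}, the terms for $J_i$ sum to $o(n)$. In the other terms $X_{1,i}$ is known. The pair $(J_i',\tilde Y_i)$ then observes $X_{2,i}$ through independent noises, with SNRs $2s_2$ and at most $u_2/2$. Hence
\[
R_2\le C(2s_2+u_2/2)+o(1)=\tfrac12\log(u_2/2)+o(1).
\]
This contradicts \eqref{e:ass} and proves Theorem~\ref{t:dich}.\hfill$\square$

\section{Comparison with Restricted Codes}
We compare Theorem~\ref{t:main} with all codes in which $X_k$ depends only on $M_k$. Such codes obey the independent-input form of the cut-set bound, whose proof we recall. Let $r_k^2$ be the time average of $\Var(\E[X_{r,i}|M_k])$, with $r_k\ge0$. Independence of the messages gives $r_1^2+r_2^2\le1$. By the Cauchy--Schwarz inequality, the average conditional variance of $\sqrt{s_k}X_{k,i}+\sqrt{d_k}X_{r,i}$ given $M_{\bar k}$ is at most \eqref{e:V} with $\rho=0$. Thus
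\[
R_k\le C\big(s_k+d_k(1-r_{\bar k}^2)+2\sqrt{s_kd_k}\,r_k\big).
\]

Take $s_k=s$, $d_k=4s$ and $u_k\ge s^2$, with $s\to\infty$. The two arguments of $C$ sum to $10s+4s\sum_k(r_k-r_k^2)\le12s$. So every restricted code has $R_1+R_2\le2C(6s)$.

In contrast, $r_1=r_2=\frac12$ and $\rho=-\frac12$ define a correlation matrix with $V_1=V_2=27s/4$. By Theorem~\ref{t:main}(a), both users can achieve $C(27s/4)-o(1)$. Restricted codes therefore lose at least $\frac12\log_2(9/8)\approx0.085$ bit in symmetric rate in this limit. In particular, no combination of the restricted schemes in \cite{RW,Xie,ZV,LNNC,SD} can yield Theorem~\ref{t:main}.

\section{Conclusion}
We have determined the capacity region of the Gaussian TWRC with direct links up to a vanishing gap at high SNR, when both uplinks dominate the direct links or the relay is very close to one user. With strong uplinks, the best tradeoff between beamforming and power splitting is that of the cut-set bound with correlated user inputs. For distinct SNR exponents, the bound is asymptotically tight in all but six orderings. The size of the gap in those orderings, the cases of comparable SNRs that Theorem~\ref{t:main} does not cover, and the exact capacity at fixed gains are not settled here.

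\end{document}
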